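# Tight Regret for Lipschitz Risk Measures with Hidden Rewards and General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A static risk measure depends only on the law of the return. Yet the known $\sqrt K$ regret bounds for Lipschitz risk measures (LRM) with random rewards use the individual rewards or their distributions. We ask what can be learned when the agent sees only its states, its actions and the total return. We allow $N$ unknown and completely arbitrary reward laws, together with a general transition class of bounded coverability. Our algorithm `RS-Splice` learns the return distribution of every policy to Kolmogorov distance $\varepsilon$ from $N^{O(1/\varepsilon^2)}$ episodes, up to a polynomial factor for the transition class. This gives regret $O(LK\sqrt{\log N/\log K})$ for every $L$-Lipschitz risk measure. A lower bound in tabular MDPs matches this regret, and the exponent of the sample complexity, up to universal constants. The main tool is a change-of-measure lemma for return distributions, in which the Kolmogorov–Rogozin inequality controls the cost of deconvolution.

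## 1 Introduction

Risk-sensitive reinforcement learning (RSRL) evaluates a policy through the distribution of its return. Chen, Zhang, Wang and Huang [1] treat all static risk measures that are Lipschitz in the supremum norm of the distribution function. They obtain $\widetilde O(\sqrt K)$ regret with general function approximation. Their agent knows the reward distributions and observes each reward.

Both their objective and their central estimation condition concern only the law of the total return. It is therefore natural to ask whether observing that total is enough. This is the feedback available when, for example, only an end-to-end delay or a final cost is recorded. For the mean it is enough, because means add along a trajectory [2, 3, 4]. Distributions convolve instead, and deconvolution is unstable.

We determine the price of hiding the rewards. At every fixed accuracy, all LRMs remain learnable with polynomially many episodes, with no assumption on the reward laws. The degree of the polynomial, however, is $\Theta(1/\varepsilon^2)$.

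**Challenges.** (i) An LRM can detect atoms and features at arbitrarily small scales, so neither a fixed grid nor finitely many moments control it. (ii) One reward on a trajectory can erase all high-frequency information about the others. Visiting every state–action pair often is therefore insufficient. (iii) Which rewards have this effect depends on the candidate model, and the candidate changes during learning.

**Technical Contribution.** (i) We study each trajectory at the scale where its return has concentration about $\varepsilon$. Only polynomially many scales occur. At that scale, all but $O(1/\varepsilon^2)$ of its rewards can be deconvolved jointly, at a cost independent of the horizon. (ii) We transfer accuracy between trajectories that share the remaining rewards, by splicing prefixes and suffixes. (iii) We describe these groups of trajectories by low-degree polynomials, which gives one elliptical potential for all candidate models.

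| Information on rewards | Objective | Regret |
|---|---|---|
| Laws known, rewards observed | any LRM | $\widetilde O(L\cdot\mathrm{poly}\cdot\sqrt K)$ [1] |
| Return only, tabular | mean | $\widetilde O(\mathrm{poly}\cdot\sqrt K)$ [2] |
| Return only, general transitions | any LRM | $O(LK\sqrt{\log N/\log K})$ (Theorem 6.7) |
| Return only, tabular | a threshold probability | $\Omega(LK\sqrt{\log N/\log K})$ (Theorem 7.1) |

*Table 1: Summary of results. The theorems give the ranges of $K$.*

## 2 Related Works

**RSRL.** Regret bounds with observed rewards are known for spectral risk [5], CVaR [6, 7] and general LRM [1]. Combinatorial bandits with distribution-dependent objectives have been studied under semi-bandit feedback [8]. Risk-aware learning from preferences [9, 10] uses trajectory-level feedback, but the reward there is a deterministic linear function of trajectory features, so no deconvolution arises.

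**Trajectory feedback.** Efroni, Merlis and Mannor [2] study the mean under return-only feedback. Jia, Rakhlin and Xie [3] prove a change-of-trajectory-measure lemma for additive functions, using the conditional independence of prefix and suffix. Our Lemma B.3 extends that idea to convolutions. Chen, Jia, Rakhlin and Xie [4] give online guarantees under coverability [11] and explore by switching policies within an episode. Ren and Xie [12] consider nonlinear aggregates offline. These works do not learn return distributions.

**Classical tools.** We use Esseen's form of the Kolmogorov–Rogozin inequality [13], Yatracos' minimum distance estimator [14], and a counting lemma of Goemans (see [15]). The lower bound builds on Khinchin's example of distinct characteristic functions that agree on an interval [16, §XV.2].

## 3 Notations

Write $[n]=\{1,\dots,n\}$. For laws $\nu,\nu'$ on $\mathbb R$ and $\ell\ge0$, let
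$$d_K(\nu,\nu')=\|F_\nu-F_{\nu'}\|_\infty,\qquad Q(\nu,\ell)=\sup_y\nu([y,y+\ell]).$$
We use the following elementary facts:

- $d_K$ is subadditive under convolution.
- $|Q(\nu,\ell)-Q(\nu',\ell)|\le2d_K(\nu,\nu')$.
- $Q(\nu,n\ell)\le nQ(\nu,\ell)$ for integers $n\ge1$.
- Every law is within $1/q$ in $d_K$ of a uniform law on $q$ of its quantiles.

The constants $c,C$ and those hidden in $O(\cdot)$ are universal.

## 4 Problem Formulation

**Episodic MDP with hidden rewards.** The state and action spaces are finite but arbitrarily large. The horizon is $H$, the initial state is fixed, and the transitions $P^*$ are unknown. A trajectory is $\tau=(s_1,a_1,\dots,a_H,s_{H+1})$. Its $h$-th transition is $z_h(\tau)=(s_h,a_h,s_{h+1})$.

Each triple $(h,s,a)$ has a known *type* $e_h(s,a)\in[N]$, where $N\ge2$. Different steps use different types, so $H\le N$. A tabular MDP is the case $N=SAH$. Type $e$ has an unknown reward law $R^*_e$, which may be any Borel law on $\mathbb R$. Given the trajectory, rewards are independent. Under a reward model $R$, the return of $\tau$ therefore has law
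$$\nu^R_\tau=R_{e_1(s_1,a_1)}*\cdots*R_{e_H(s_H,a_H)}.$$
We write $\nu_\tau$ for $\nu_\tau^{R^*}$.

The agent observes the trajectory and, at the end of the episode, the return. A policy $\pi$ is any randomized rule depending on the state–action history. Under transitions $P$ it induces a trajectory law $\mu^\pi_P$, and its return has CDF $F^\pi_{P,R}=\mathbb E_{\tau\sim\mu_P^\pi}F_{\nu^R_\tau}$.

**Lipschitz risk measures.** An LRM is a function of the return law satisfying $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$. If it is given only on some laws, such as those on $[0,H]$, we extend it to all laws with the same constant.

**Objective.** For policies $\pi^1,\dots,\pi^K$,
$$\operatorname{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi\rho(F^\pi_{P^*,R^*})-\rho(F^{\pi^k}_{P^*,R^*})\Big).$$

## 5 Spliced Policies and Convolution Operators

**Spliced policies.** Let $\mu$ be the trajectory law of a policy under $P$. For a prefix $p$ ending in $s_h=s$ and a suffix $p'$ starting there, set
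$$\mu^h(p\circ p')=\frac{\mu(p)\,\mu(p')}{\mu(s_h=s)},\qquad \mu^\times=\frac1H\sum_{h=1}^H\mu^h .$$
Here $\mu(p)$ and $\mu(p')$ are marginal probabilities, and $0/0=0$. Thus $\mu^h$ makes past and future independent given $s_h$, and $\mu^1=\mu$.

A trajectory law comes from a policy exactly when each next state, given the history and action, follows $P$. Splicing and mixing preserve this property. Hence $\mu^\times$ is also the law of a policy under $P$.

**Convolution operators.** For $\ell>0$, let $\mathcal X_\ell$ be the Banach space of bounded functions on $\mathbb R$ that extend to entire functions of exponential type at most $1/\ell$. Let $\mathcal X_0$ be the bounded Borel functions. Both carry the supremum norm. Probability laws act on $\mathcal X_\ell$ by convolution, as commuting contractions. Using the operator norm, define the *weight*
$$w_\ell(\nu)=\inf_y\|\nu-\delta_y\|.$$
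Translations are invertible isometries, so the Neumann series gives
$$w_\ell(\nu)\le\tfrac12\quad\Longrightarrow\quad\|\nu^{-1}\|\le\frac1{1-w_\ell(\nu)}\le e^{2w_\ell(\nu)}.\tag{1}$$
Lemma A.3 shows that a return with concentration $\varepsilon$ at scale $\ell$ has total weight $O(1/\varepsilon^2)$. This is the source of the exponent in our bounds.

## 6 Model-Based Meta-Algorithm `RS-Splice`

**Assumption 6.1.** The agent is given a class $\Theta\ni P^*$ with two properties.

1. Every $P\in\Theta$ has bounded coverability: $\sum_{s,a}\max_\pi\mu^\pi_P(s_h=s,a_h=a)\le C_{\rm cov}$ for all $h$.
2. For some $d\ge1$ and all $\xi\in(0,1]$, $\Theta$ contains a $\xi$-cover of size at most $(3/\xi)^d$ in the metric $\max_{h,s,a}\|P_h(\cdot|s,a)-P'_h(\cdot|s,a)\|_1$.

Tabular MDPs satisfy this with $C_{\rm cov}=SA$ and $d=HS^2A$. In a low-rank MDP, $C_{\rm cov}$ is at most $A$ times the rank.

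Write $\Delta_\mu(R,R')=\mathbb E_{\tau\sim\mu}\,d_K(\nu^R_\tau,\nu^{R'}_\tau)$. Let $C_E\ge1$ be the universal constant in (3) below. For $\varepsilon\in(0,1/4]$, set
$$m=\Big\lceil\frac{8C_E^2}{\varepsilon^2}\Big\rceil,\qquad D=\Big\lceil\frac{81N^4}{\varepsilon^2}\Big\rceil(N+1)^{8m},$$
$$T=\Big\lceil\Big(\frac{8HC_{\rm cov}D^2}{\varepsilon}\Big)^2\Big\rceil,\qquad \eta=\frac{\varepsilon^2}{16e^{8m}D^2H^2T^2}.$$

> **Algorithm 1: `RS-Splice`**
>
> 1. Compute a transition estimate $\widehat P\in\Theta$, and write $\mu^\pi=\mu^\pi_{\widehat P}$. Choose any policy $\pi^1$.
> 2. For $t=1,\dots,T$:
>    - *Data collection.* Let $\mu_t=\frac1t\sum_{i\le t}\mu^{\pi^i}$. Run a policy with law $\mu_t^\times$ under $\widehat P$, and compute a reward estimate $\widehat R_t$.
>    - *Confidence set.* Let $\mathcal R_t=\{R:\Delta_{\mu_t^\times}(R,\widehat R_t)\le\eta\}$.
>    - *Planning.* If some $\pi$ and $R\in\mathcal R_t$ satisfy $\Delta_{\mu^\pi}(R,\widehat R_t)>292\varepsilon$, set $\pi^{t+1}=\pi$. Otherwise return $(\widehat P,\widehat R_t)$.

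Like the general algorithms of [1], this procedure is information-theoretic. We make no claim about running time.

**Theoretical Guarantees.** The two estimators must meet the following conditions.

**Condition 6.2 (Transition accuracy).** For all $\pi$, $\mathrm{TV}(\mu^\pi_{\widehat P},\mu^\pi_{P^*})\le\eta/10$.

**Condition 6.3 (On-policy accuracy).** In every round, $\Delta_{\mu_t^\times}(\widehat R_t,R^*)\le\eta$.

The second condition asks for accuracy only on the distribution being sampled. The next theorem, proved in Appendix B, turns this into accuracy for all policies.

**Theorem 6.4.** Under Assumption 6.1 and Conditions 6.2 and 6.3, Algorithm 1 returns a model $(\widehat P,\widehat R)$ within $T$ rounds, and
$$\sup_\pi\|F^\pi_{\widehat P,\widehat R}-F^\pi_{P^*,R^*}\|_\infty\le293\varepsilon.$$

### 6.1 Transition Estimation by MLE Approach

Transitions are fully observed, so the usual likelihood method applies (Appendix C).

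**Theorem 6.5.** Condition 6.2 can be met with probability $1-\delta$ using $\mathrm{poly}(H,C_{\rm cov},d,1/\eta,\log(2/\delta))$ episodes.

### 6.2 Reward Estimation by Minimum Distance Approach

We compare two reward models, on each trajectory, at the threshold where their return CDFs differ most. This combines the choice of thresholds in the regression method of [1] with the estimator of [14] (Appendix D).

**Theorem 6.6.** Given Condition 6.2, Condition 6.3 can be met with probability $1-\delta$ using $O((N/\eta)^4\log(2T/\delta))$ episodes per round.

### 6.3 Sample Complexity and Regret

**Theorem 6.7.** Suppose Assumption 6.1 holds, and let $\varepsilon,\delta\in(0,1)$. With probability $1-\delta$,
$$N^{C/\varepsilon^2}\big(C_{\rm cov}\,d\log(e/\delta)\big)^C$$
episodes suffice to estimate the return CDFs of all policies within $\varepsilon$ in supremum norm. Moreover, for $K\ge(2C_{\rm cov}d)^{4C}$ and every $L$-Lipschitz $\rho$, there is an algorithm with
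$$\mathbb E\operatorname{Regret}(K)=O\Big(LK\sqrt{\frac{\log N}{\log K}}\Big).$$

*Proof.* The quantities $D$, $T/C_{\rm cov}^2$ and $1/(\eta C_{\rm cov}^4)$ are all $N^{O(1/\varepsilon^2)}$. The first claim follows from Theorems 6.4–6.6 after rescaling $\varepsilon$ and $\delta$.

For the second, take $\delta=1/K$ and $\varepsilon^2=4C\log N/\log K$. Each episode has regret at most $L$, so we may assume $\varepsilon<1$. Estimation then takes $O(K^{3/4})$ episodes. Afterwards, play an optimal policy of the estimated model. The expected regret is at most $L\,(O(K^{3/4})+2\varepsilon K+1)$. ∎

## 7 Lower Bound

The rate cannot be improved, even for the probability of reaching a fixed threshold. The proof is in Appendix E.

**Theorem 7.1.** Let $S,A,K\ge2$, $N=SAH$, and $\rho(Z)=L\,\mathbb P(Z\ge H/2)$. For every algorithm, the following hold in the worst case over tabular MDPs with known deterministic transitions and rewards in $[0,1]$.

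1. If $2K\le A^H$, the expected regret is at least $cLK\min\{1,\sqrt{\log A/\log K}\}$.
2. If $S,K\le2^{\sqrt H-2}$, the expected regret is at least $cLK\min\{1,\sqrt{\log N/\log K}\}$.
3. If $S\le2^{\sqrt H-2}$ and $H^{-1/4}\le\varepsilon\le c$, finding an $\varepsilon L$-optimal policy with probability $2/3$ takes at least $N^{c/\varepsilon^2}$ episodes.

In a tabular MDP, $C_{\rm cov}d\le N^3$. For values of $K$ below the threshold in Theorem 6.7, the trivial bound $LK$ therefore already has the stated order.

**Corollary 7.2.** For $S,A,K\ge2$ with $S,K\le2^{\sqrt H-2}$, the minimax regret over tabular MDPs and $L$-Lipschitz risk measures is
$$\Theta\left(LK\min\Big\{1,\sqrt{\frac{\log(SAH)}{\log K}}\Big\}\right).$$
If $A\ge SH$, the same holds for all $2\le K\le A^H/2$.

## 8 Conclusion

With hidden rewards, Lipschitz risk measures are learnable at every fixed accuracy with polynomially many episodes, and the optimal degree is $\Theta(1/\varepsilon^2)$. Only the number of reward types is raised to this power. The transition class contributes a fixed polynomial. We leave open whether coverability can be replaced by the witness rank used in [1], and whether the types can themselves be learned.

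## Appendix A: Scales and Weights

**Lemma A.1 (Few scales).** One can assign to each trajectory a scale $\ell(\tau)\ge0$, depending only on $R^*$ and $\varepsilon$, such that:

- at most $81N^4/\varepsilon^2$ different scales occur;
- $Q(\nu_\tau,\ell(\tau))\ge\varepsilon$;
- $Q(\nu_\tau,\ell(\tau))\le6\varepsilon$ whenever $\ell(\tau)>0$.

*Proof.* Approximate each $R_e^*$ by a uniform law on $q=\lceil2H/\varepsilon\rceil$ points. The resulting return laws $\tilde\nu_\tau$ satisfy $|Q(\tilde\nu_\tau,\cdot)-Q(\nu_\tau,\cdot)|\le\varepsilon$. Let $y(\tau)$ be the least $y\ge0$ with $Q(\tilde\nu_\tau,y)\ge2\varepsilon$.

If $y(\tau)=0$, put $\ell(\tau)=0$. Otherwise let $\ell=\ell(\tau)$ be the power of two with $\ell/2<y(\tau)\le\ell$. The lower bound on $Q$ follows in both cases. In the second case, also $Q(\nu_\tau,\ell)\le2Q(\nu_\tau,\ell/2)\le6\varepsilon$.

Each $y(\tau)$ is a difference of two atoms of $\tilde\nu_\tau$. It is thus a $\{-1,0,1\}$-combination of the $p=Nq\le3N^2/\varepsilon$ chosen points. List the positive scales in increasing order and keep every second one, starting with the first. This gives combinations $y_1,\dots,y_n>0$ with $y_{i+1}>2y_i$. Their subset sums are distinct, so $2^n\le(2n+1)^p$. Since $\log_2(2n+1)\le2\sqrt n$, we get $n\le4p^2$. There are at most $2n+1\le9p^2$ scales. ∎

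Let $\xi$ have the Fejér density $(1-\cos y)/(\pi y^2)$, and let $G_\ell\in\mathcal X_\ell$ be the CDF of $\ell\xi$. For an operator $X$ on $\mathcal X_\ell$, put $|X|_\ell=\|XG_\ell\|_\infty$. Then
$$|YX|_\ell\le\|Y\|\,|X|_\ell,\qquad |\nu'-\nu|_\ell\le d_K(\nu,\nu'),\tag{2}$$
with equality in the second bound when $\ell=0$.

**Lemma A.2 (Smoothing).** For $\ell>0$, $d_K(\nu,\nu')\le2|\nu'-\nu|_\ell+24\,Q(\nu,\ell)$.

*Proof.* This is the classical smoothing argument. Let $g=F_{\nu'}-F_\nu$, and suppose $g(y_0)$ is arbitrarily close to $\|g\|_\infty$. By monotonicity of $F_{\nu'}$, we have $g\ge g(y_0)-Q(\nu,12\ell)$ on $[y_0,y_0+12\ell]$. Also $\mathbb P(|\xi|>6)\le4/(6\pi)<1/4$. Evaluating $\mathbb E\,g(y_0+6\ell-\ell\xi)$ gives
$$|\nu'-\nu|_\ell\ge\tfrac12\|g\|_\infty-12\,Q(\nu,\ell).$$
If the supremum is approached by $-g$, use the interval to the left of $y_0$. ∎

**Lemma A.3 (Weight budget).** If $Q(\nu_1*\cdots*\nu_H,\ell)\ge\varepsilon/2$, then $\sum_hw_\ell(\nu_h)\le m$.

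*Proof.* Let $\ell>0$, let $X_h,X'_h$ be independent with law $\nu_h$, and set $v_h=\mathbb E\min\{1,(X_h-X_h')^2/\ell^2\}$. Esseen's inequality [13] states that
$$Q(\nu_1*\cdots*\nu_H,\ell)\le C_E\Big(\sum_hv_h\Big)^{-1/2}.\tag{3}$$
It therefore suffices to show $w_\ell(\nu_h)\le2v_h$.

By averaging over $X'_h$, there is a point $y_0$ such that $Y=X_h-y_0$ satisfies $\mathbb E\min\{1,Y^2/\ell^2\}\le v_h$. Let $\bar Y=Y\mathbf 1\{|Y|\le\ell\}$. For $g\in\mathcal X_\ell$ with $\|g\|_\infty\le1$, Bernstein's inequality gives $\|g''\|_\infty\le\ell^{-2}$. By Taylor's formula,
$$|\mathbb Eg(y-X_h)-g(y-y_0-\mathbb E\bar Y)|\le2\mathbb P(|Y|>\ell)+\frac{\operatorname{Var}\bar Y}{2\ell^2}\le2v_h.$$

For $\ell=0$, take $v_h=\mathbb P(X_h\ne X_h')$. Then (3) follows by letting $\ell\downarrow0$, and $w_0(\nu_h)\le2\inf_y\mathbb P(X_h\ne y)\le2v_h$. ∎

## Appendix B: Proof of Theorem 6.4

### B.1 Classes of Trajectories

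Fix a candidate reward model $R'$. Write $\nu'_\tau=\nu_\tau^{R'}$ and $f(\tau)=d_K(\nu_\tau,\nu'_\tau)$. Call $\tau$ *accurate* if $f(\tau)\le\varepsilon/4$. Call a type $e$ *heavy at scale $\ell$* if $w_\ell(R^*_e)>1/2$ or $w_\ell(R'_e)>1/2$, and *light* otherwise.

At scale $\ell(\tau)$, the true weights along any $\tau$ sum to at most $m$, by Lemmas A.1 and A.3. If $\tau$ is accurate, then $Q(\nu'_\tau,\ell(\tau))\ge\varepsilon/2$, so the candidate's weights also sum to at most $m$. An accurate trajectory thus has at most $4m$ heavy types.

The *class* of $\tau$ is the pair $(\ell(\tau),B)$, where $B$ is its set of heavy types at that scale. If there are more than $4m$ of these, we keep only the first $4m+1$. There are at most $D$ classes.

Let $\chi_e(\tau)$ indicate that type $e$ occurs in $\tau$. Define the feature vector
$$\psi(\tau)=\Big(\mathbf 1\{\ell(\tau)=\ell\}\prod_{e\in U}\chi_e(\tau)\Big)_{\ell,\ U\subseteq[N],\ |U|\le8m}.$$
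It has at most $D$ coordinates and does not depend on $R'$.

**Lemma B.1 (Class polynomial).** For each class there is a vector $\theta$ with $\|\theta\|_1^2\le D$ such that $\langle\theta,\psi(\tau)\rangle$ equals $1$ on the class and $0$ on all accurate trajectories outside it.

*Proof.* For a class $(\ell,B)$ with $|B|\le4m$, take
$$\mathbf 1\{\ell(\tau)=\ell\}\prod_{e\in B}\chi_e\cdot\prod_{i=1}^{4m}\Big(1-\frac1i\sum_{e\notin B\text{ heavy at }\ell}\chi_e\Big).$$
An accurate trajectory of scale $\ell$ outside the class either misses a type of $B$ or has between $1$ and $4m$ further heavy types. In both cases the expression vanishes. If $|B|=4m+1$, omit the last product. Expanding with $\chi_e^2=\chi_e$ gives degree at most $8m$ and $\|\theta\|_1\le(N+1)^{4m}$. ∎

### B.2 Change of Measure for Return Distributions

**Lemma B.2 (Splicing).** Let $\sigma^1,\dots,\sigma^H$ be accurate trajectories in the class of $\tau$, with $z_h(\sigma^h)=z_h(\tau)$. For $h\ge2$, let $c^h$ follow $\sigma^{h-1}$ up to their common state $s_h$ and follow $\sigma^h$ afterwards. Then
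$$f(\tau)\le144\varepsilon+2e^{8m}\Big(\sum_{h=1}^Hf(\sigma^h)+\sum_{h=2}^Hf(c^h)\Big).$$

*Proof.* Let the class be $(\ell,B)$. It has accurate members, so $|B|\le4m$, and $B$ is the full heavy set of $\tau$ and of each $\sigma^h$. Since types are tied to steps, any splice of these trajectories also has heavy set $B$ at scale $\ell$.

We work with commuting operators on $\mathcal X_\ell$. Put $\alpha=\prod_{e\in B}R^*_e$ and $\beta=\prod_{e\in B}R'_e$. For a segment $x$ of a trajectory, let $a(x)$ and $b(x)$ be the products of $R_e^*$ and $R'_e$ over its light types. These are invertible by (1). Define
$$u(x)=b(x)a(x)^{-1},\qquad E(x)=\beta u(x)-\alpha.$$
For a full trajectory $x$ with heavy set $B$, we have $\nu'_x-\nu_x=a(x)E(x)$. The true weights sum to at most $m$ along $\sigma^h$ and at most $2m$ along $c^h$. By (1) and (2),
$$|E(\sigma^h)|_\ell\le e^{2m}f(\sigma^h),\qquad|E(c^h)|_\ell\le e^{4m}f(c^h).$$

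Let $x^h$ follow $\tau$ up to $s_h$ and $\sigma^h$ afterwards. Then $x^1=\sigma^1$ and $x^H=\tau$. Because $z_{h-1}(\sigma^{h-1})=z_{h-1}(\tau)$, the trajectory $x^{h-1}$ also follows $\tau$ up to $s_h$, and then follows $\sigma^{h-1}$.

Let $\tau_-$ and $\sigma_-$ be the parts of $\tau$ and $\sigma^{h-1}$ before step $h$, and put
$$Y=u(\tau_-)u(\sigma_-)^{-1}=b(\tau_-)\,a(\sigma_-)\,a(\tau_-)^{-1}\,b(\sigma_-)^{-1}.$$
The first two factors are contractions. The last two have norm at most $e^{2m}$ each. Hence $\|Y\|\le e^{4m}$. No bound on the candidate's weights along $\tau$ is needed here.

Since $u(x^h)=Yu(c^h)$ and $u(x^{h-1})=Yu(\sigma^{h-1})$,
$$E(x^h)-E(x^{h-1})=Y\big(E(c^h)-E(\sigma^{h-1})\big).$$
Summing over $h$ and using $\|a(\tau)\|\le1$ gives
$$|\nu'_\tau-\nu_\tau|_\ell\le e^{2m}f(\sigma^1)+\sum_{h=2}^H\big(e^{8m}f(c^h)+e^{6m}f(\sigma^{h-1})\big).$$
Note that $e^{2m}+e^{6m}\le e^{8m}$. If $\ell=0$, the left side is $f(\tau)$. Otherwise apply Lemma A.2 with $Q(\nu_\tau,\ell)\le6\varepsilon$. ∎

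For the rest of this appendix, all trajectory laws are under $\widehat P$. For $z=(s,a,s')$, let
$$\kappa_h(z)=\widehat P_h(s'|s,a)\max_\pi\mu^\pi(s_h=s).$$
Then $\mu^\pi(z_h=z)\le\kappa_h(z)$ for all $\pi$, and $\sum_z\kappa_h(z)\le C_{\rm cov}$. Transitions with $\kappa_h(z)=0$ never occur and are discarded.

Fix a round $t$ and write $\mu=\mu_t$. Say that $(h,z)$ is *covered for a class $\mathcal C$* if
$$\mu(\sigma\in\mathcal C,\ \sigma\text{ accurate},\ z_h(\sigma)=z)\ge\kappa_h(z)/T.$$
A trajectory is *covered* if all its transitions are covered for its own class.

**Lemma B.3 (Change of measure).** For every policy $\pi$,
$$\mathbb E_{\mu^\pi}f\le144\varepsilon+\mu^\pi(\text{not covered})+2e^{8m}DH^2T^2\,\mathbb E_{\mu^\times}f.$$

*Proof.* Draw $\tau\sim\mu^\pi$. If it is covered, draw the $\sigma^h$ independently from $\mu$, conditioned to be accurate, to lie in the class of $\tau$, and to share $z_h(\tau)$. Fix a class, and let $\mathcal E$ be the event that $\tau$ is a covered member of it. For every trajectory $\sigma$,
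$$\mathbb P(\mathcal E,\sigma^h=\sigma)\le T\mu(\sigma).$$

Next take a prefix $p$ with last transition $z$, and a suffix $p'$ with first transition $z'=(s,a,s')$, meeting at $s_h=s$. We have
$$\mu^\pi(z_{h-1}=z,z_h=z')\le\kappa_{h-1}(z)\widehat P_h(s'|s,a),\qquad \kappa_h(z')\ge\mu(s_h=s)\widehat P_h(s'|s,a).$$
Therefore
$$\mathbb P(\mathcal E,c^h=p\circ p')\le\kappa_{h-1}(z)\widehat P_h(s'|s,a)\cdot\frac{T\mu(p)}{\kappa_{h-1}(z)}\cdot\frac{T\mu(p')}{\kappa_h(z')}\le T^2\mu^h(p\circ p').$$

Sum over the at most $D$ classes. On covered trajectories, the bracket in Lemma B.2 contributes an expectation of at most
$$DT^2\Big(H\,\mathbb E_\mu f+\sum_{h\ge2}\mathbb E_{\mu^h}f\Big)\le DT^2H^2\,\mathbb E_{\mu^\times}f.$$
On the other trajectories, use $f\le1$. ∎

### B.3 Elliptical Potential

*Proof of Theorem 6.4.* By Condition 6.3, $R^*\in\mathcal R_t$. If the algorithm returns in round $t$, then $\Delta_{\mu^\pi}(R^*,\widehat R_t)\le292\varepsilon$ for all $\pi$. Condition 6.2 then gives the claimed accuracy. It remains to show that the algorithm returns.

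Define
$$\Sigma_t(h,z)=\frac ID+\sum_{i\le t}\frac{\mathbb E_{\mu^{\pi^i}}[\psi\psi^\top\mathbf 1\{z_h=z\}]}{\kappa_h(z)},\qquad\Phi_t=\sum_{h,z}\kappa_h(z)\log\det\big(D\,\Sigma_t(h,z)\big).$$
Since $\|\psi\|_2^2\le D$,
$$0\le\Phi_t\le HC_{\rm cov}D\log(1+tD^2).\tag{4}$$

Suppose round $t$ selects $\pi=\pi^{t+1}$, with witness $R$. By the triangle inequality, one of $R$ and $\widehat R_t$, taken as the candidate $R'$, satisfies
$$\mathbb E_{\mu_t^\times}f\le2\eta,\qquad\mathbb E_{\mu^\pi}f>146\varepsilon.$$
Lemma B.3 and the choice of $\eta$ give $\mu^\pi(\text{not covered})\ge\varepsilon$. So some class $\mathcal C$ satisfies
$$\sum_{(h,z)\text{ not covered for }\mathcal C}\mu^\pi(\mathcal C,z_h=z)\ge\varepsilon/D.\tag{5}$$

By Markov's inequality, $\mu_t(\text{inaccurate})\le8H\eta/\varepsilon$. Call $(h,z)$ *contaminated* if $TD\,\mu_t(\text{inaccurate},z_h=z)>\kappa_h(z)$. The total $\kappa$-mass of contaminated pairs is at most $8TDH^2\eta/\varepsilon\le\varepsilon/(2D)$. The uncontaminated pairs therefore contribute at least $\varepsilon/(2D)$ to (5).

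Take such a pair, and let $\theta$ be the vector of Lemma B.1 for $\mathcal C$. Using $\|\theta\|_2^2\le D$ and $\langle\theta,\psi\rangle^2\le D$,
$$\theta^\top\Sigma_t(h,z)\theta\le1+\frac{T\mu_t(\mathcal C,\text{accurate},z_h=z)+TD\,\mu_t(\text{inaccurate},z_h=z)}{\kappa_h(z)}\le3.$$
Adding $\pi$ increases this quadratic form by at least $r=\mu^\pi(\mathcal C,z_h=z)/\kappa_h(z)\in[0,1]$. The update is positive semidefinite, so the log-determinant increases by at least $\log(1+r/3)\ge r/4$. No other log-determinant decreases. Hence
$$\Phi_{t+1}-\Phi_t\ge\varepsilon/(8D).$$

Let $X=8HC_{\rm cov}D^2/\varepsilon\ge32$, so that $T=\lceil X^2\rceil$. If all $T$ rounds selected a policy, (4) would give
$$T\le X\log(1+(T+1)D^2)\le4X\log X<X^2,$$
a contradiction. ∎

## Appendix C: Proof of Theorem 6.5

This proof assembles standard results. Use $n$ episodes and a cover $\Theta_0\subseteq\Theta$ of radius $\delta/(nH)$. Replacing $P^*$ by its nearest cover element changes the law of the whole run by at most $\delta/2$ in total variation. It changes each trajectory law by at most $1/n$. So we may assume $P^*\in\Theta_0$.

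Let $\beta=C\log(2nH|\Theta_0|/\delta)$. Before episode $t$, let $\Theta_t$ consist of the models in $\Theta_{t-1}$ whose step-$h$ log-likelihood is within $\beta$ of the maximum over $\Theta_0$, for every $h$. Play a policy $\pi^t$ attaining
$$W_t=\max_\pi\max_{P,P'\in\Theta_t}\mathrm{TV}(\mu^\pi_P,\mu^\pi_{P'}).$$
Write $g_{P,h}(s,a)=\|P_h(\cdot|s,a)-P^*_h(\cdot|s,a)\|_1$, and take expectations under $P^*$. We use three facts.

- *Likelihood concentration* [17; see also 1]. With probability $1-\delta/2$, for all $t$ we have $P^*\in\Theta_t$, and $\sum_{i<t}\mathbb E_{\pi^i}g_{P,h}^2=O(\beta)$ for all $P\in\Theta_t$ and all $h$.
- *Simulation lemma* [1]. $\mathrm{TV}(\mu_P^\pi,\mu^\pi_{P^*})\le\sum_h\mathbb E_\pi g_{P,h}$.
- *Coverability* [11, proof of Theorem 1]. If functions $g_t(s_h,a_h)\in[0,2]$ satisfy $\sum_{i<t}\mathbb E_{\pi^i}g_t^2=O(\beta)$ for all $t$, then $\sum_{t\le n}\mathbb E_{\pi^t}g_t=O(C_{\rm cov}+\sqrt{C_{\rm cov}\beta n\log n})$.

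Under $\pi^t$, some model in $\Theta_t$ is at distance at least $W_t/2$ from the truth. Since $W_t$ is nonincreasing,
$$nW_n\le\sum_tW_t=O\big(HC_{\rm cov}+H\sqrt{C_{\rm cov}\beta n\log n}\big).$$
Return any $\widehat P\in\Theta_n$. As $\log|\Theta_0|\le d\log(3nH/\delta)$, a polynomial $n$ makes $W_n+1/n\le\eta/10$. ∎

## Appendix D: Proof of Theorem 6.6

Fix a round and let $\mu=\mu_t^\times$, which is known to the agent. Let $\mathbb P_n$ be the empirical law of $n$ fresh pairs of trajectory and return. Write $\mathbb P_R$ for the law of $(\tau,Z)$ with $\tau\sim\mu$ and $Z\sim\nu^R_\tau$.

Set $q=\lceil10H/\eta\rceil$. Let $\mathcal M$ consist of the reward models in which every law is uniform on $q$ points, counted with multiplicity. Some $\tilde R\in\mathcal M$ has $d_K(\nu^{\tilde R}_\tau,\nu_\tau)\le\eta/10$ for all $\tau$.

For $R,R'\in\mathcal M$ and each $\tau$, let $y_\tau$ be the smallest atom of $\nu^R_\tau$ or $\nu^{R'}_\tau$ at which their CDFs differ most. Let $I_\tau=(-\infty,y_\tau]$ if the first CDF is at least the second there, and $I_\tau=(y_\tau,\infty)$ otherwise. The test $W=\{(\tau,y):y\in I_\tau\}$ satisfies
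$$\mathbb P_R(W)-\mathbb P_{R'}(W)=\Delta_\mu(R,R').\tag{6}$$
Let $\mathcal W$ be the family of these tests. Choose $\widehat R_t\in\mathcal M$ to minimize, within $\eta/10$,
$$\mathrm{err}(R)=\sup_{W\in\mathcal W}|\mathbb P_n(W)-\mathbb P_R(W)|.$$

Whether $(\tau,y)\in W$ depends only on the ordering, with ties, of $y$ and the $2q^H$ labeled atoms of the two return laws. These atoms are linear in the $2Nq$ parameters of $(R,R')$. Any $j$ affine functions on $\mathbb R^p$ have at most $(2j+1)^p$ sign patterns. The growth function of $\mathcal W$ on $2n$ points therefore has logarithm $O(Nq(\log n+H\log q))$.

By the Vapnik–Chervonenkis inequality, $n=O((N/\eta)^4\log(2T/\delta))$ makes the sampling error at most $\eta/10$ uniformly over $\mathcal W$, with probability $1-\delta/T$. Together with Condition 6.2, this gives $\mathrm{err}(\tilde R)\le3\eta/10$, and so $\mathrm{err}(\widehat R_t)\le4\eta/10$.

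By (6), $\Delta_\mu(\widehat R_t,\tilde R)\le7\eta/10$. Hence $\Delta_\mu(\widehat R_t,R^*)\le\eta$. A union bound over the rounds finishes the proof. ∎

## Appendix E: Proof of Theorem 7.1

**Two noise laws.** Let $V$ have density $p(y)\propto(\sin(y/4)/y)^4$. It is symmetric and has finite variance $v$. Its characteristic function $\varphi$ is nonnegative and supported on $[-1,1]$.

By Poisson summation, $\mathbb P(V^\circ=j)=p(j)$ defines a symmetric law on $\mathbb Z$ with characteristic function $\sum_j\varphi(t+2\pi j)$. This function agrees with $\varphi$ on $[-\pi,\pi]$.

Consider a sum of $r$ independent variables, each distributed as $V$ or $V^\circ$. If at least one is a $V$, the sum has characteristic function $\varphi^r$, whatever the others are. It is then nonnegative with probability $1/2$. If all are $V^\circ$, that probability is $1/2+\gamma$, where
$$\gamma=\frac12\,\mathbb P(\text{sum}=0)=\frac1{4\pi}\int_{-\pi}^{\pi}\varphi(t)^r\,dt\ge\frac c{\sqrt r}.$$
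The last step uses $\varphi\ge0$ and $\varphi(t)\ge1-vt^2/2$.

**Blocks.** A block is a deterministic part of the MDP that starts and ends in state $0$. Some of its triples $(h,s,a)$ carry a mark from $[M]$. Every path through it meets exactly one marked triple, and every mark is reachable. We use three constructions.

- One step, with marks indexed by actions, gives $M=A$.
- A binary tree with marked leaves gives $M=2^{\lfloor\log_2S\rfloor}$ in $\lfloor\log_2S\rfloor+1$ steps.
- Two states give $M=\lfloor\sqrt H\rfloor$ in that many steps. The mark is the step at which the agent leaves state $0$ for state $1$, where it stays until the block ends. If it never leaves, it receives the last mark at the last step.

Concatenate $r$ blocks and pad to length $H$. Each trajectory selects a *route* in $[M]^r$.

**Instances.** Unmarked triples pay $1/2$. In instance $i\in[M]^r$, mark $i_j$ of block $j$ pays $1/2+V^\circ/(2b)$, and every other mark pays $1/2+V/(2b)$. In the null instance all marks use $V$.

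Clipping the noise to $[-b,b]$ puts all rewards in $[0,1]$. As $b\to\infty$, the effect of clipping on the law of any fixed number of episodes, and on all values of $\rho$, tends to zero uniformly over algorithms. It therefore suffices to treat the unclipped instances.

**Regret.** In instance $i$, policy $\pi$ has value $L\big(\tfrac12+\gamma\,\mathbb P^\pi(\text{route }i)\big)$. Every route other than $i$ has the same return law as in the null instance. So the probability of ever taking route $i$ is the same in both instances.

In the null instance at most $K$ routes are taken. For some $i$, that probability is thus at most $K/M^r$. Taking $r=\lceil\log(2K)/\log M\rceil$ gives
$$\mathbb E\operatorname{Regret}(K)\ge\frac{L\gamma K}2\ge cLK\min\Big\{1,\sqrt{\frac{\log M}{\log K}}\Big\}.$$

For part 1, use $M=A$. The blocks fit because $r\le H$.

For part 2, use the construction with the largest $M$. Then $A\le M$, $S\le M^2$ and $H\le M^4$, so $N\le M^7$. The hypotheses make both $r$ and the block length at most $\sqrt H$, so the blocks fit.

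**Sample complexity.** For part 3, use the same $M$ and $r=\lfloor c_0/\varepsilon^2\rfloor\le\sqrt H$, with $c_0\le1$ small enough that $\gamma\ge3\varepsilon$. An $\varepsilon L$-optimal policy takes route $i$ with probability at least $2/3$, and so identifies $i$. By comparison with the null instance, the success probability after $n$ episodes, averaged over $i$, is at most $(n+1)/M^r$. Hence $n+1\ge M^r/2$, which gives $n\ge N^{c/\varepsilon^2}$. ∎
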